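\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\est}{\widehat{\boldsymbol{\mu}}}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}

\title{\bf On the Minimum Sample Size for Estimating Means of Bounded Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to second order and uniformly in the confidence level, how many samples are needed to estimate the mean of bounded, possibly dependent variables within a given absolute or relative error. An explicit sample size, expressed through the Rogers--Ramanujan continued fraction, is proved sufficient, and a matching lower bound is proved for all estimators. The minimum lies below the size predicted by normal approximation. At a fixed confidence level, the relative saving has order $\ep_r^{2/3}$, where $\ep_r$ is the relative margin, and its constant is determined by the Airy function.
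\end{abstract}

\section{An Explicit Sample Size Formula}

Let $X_1,X_2,\dots$ be random variables such that, for an unknown $\mu\in(0,1)$,
\begin{equation}\label{model}
0\le X_k\le1,\qquad \mathbb E[X_k\mid X_1,\dots,X_{k-1}]=\mu\qquad\text{almost surely for all }k.
\end{equation}
Given $\ep_a,\ep_r,\delta\in(0,1)$, we seek a sample size $n$ and an estimator $\est$ with
\begin{equation}\label{goal}
\Pr\{|\est-\mu|<\ep_a\ \text{ or }\ |\est-\mu|<\ep_r\mu\}>1-\delta
\end{equation}
for every $\mu$ and every sequence satisfying (\ref{model}). Put $p=\ep_a/\ep_r$ and $H(y,\mu)=y\ln\frac y\mu+(1-y)\ln\frac{1-y}{1-\mu}$. Chen \cite[Theorem 1]{Chen} proved that, if $p+\ep_a\le\frac12$, the sample mean satisfies (\ref{goal}) for
\begin{equation}\label{old}
n>\frac{\ln(2/\delta)}{H(p+\ep_a,p)}.
\end{equation}

Let $\Pb=1-\Phi$ be the standard normal tail, and define $z$ by $\Pb(z)=\delta/2$. Throughout the paper we assume
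\begin{equation}\label{range}
p+\ep_a\le\tfrac12,\qquad \ep_r\le\tfrac12,\qquad z\ge1\quad(\text{that is, }\delta\le0.317\ldots).
\end{equation}
Normal approximation at the least favorable mean $\mu=p$ suggests the sample size
\[
n_0=\frac{z^2(1-p)}{\ep_a\ep_r}.
\]
To state our formula, set
\[
a=\frac{1-2p}{1-p},\qquad b=\frac1{1-p},\qquad \ka=z^2\ep_r,\qquad
F(t,q)=\cfrac{tq}{1-\cfrac{tq^3}{1-\cfrac{tq^5}{1-\cdots}}}.
\]
Thus $F$ is a Rogers--Ramanujan continued fraction. Let $t_*$ be the smallest positive root of
\begin{equation}\label{root}
F(t,e^{-a\ka})+F(t,e^{-b\ka})=1,
\end{equation}
and define
\[
n_*=n_0\,(4t_*)^{-1/z^2}.
\]
Section 4 shows that $t_*$ exists and exceeds $\frac14$, so that $n_*<n_0$.

\begin{theorem}\label{T1}
Under (\ref{model}) and (\ref{range}), the estimator of Section 3 satisfies (\ref{goal}) for every $\mu\in(0,1)$ whenever
\begin{equation}\label{new}
n\ \ge\ n_*+\frac4{\ep_a}+\frac{2z^2}{p}.
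\end{equation}
\end{theorem}

For example, let $\ep_a=0.001$, $\ep_r=0.1$ and $\delta=0.01$. Then (\ref{old}) asks for about $108{,}300$ samples, and $n_0\approx65{,}700$. Here $t_*\approx0.8538$, and (\ref{new}) holds with $n=60{,}000$.

For a general comparison, note that $H(p+\ep_a,p)\le\ep_a^2/(2p(1-p))$ and $2\ln(2/\delta)\ge z^2+\ln(2\pi z^2)$. Hence the bound in (\ref{new}) is smaller than that in (\ref{old}) whenever $8\ep_r+4z^2\ep_r^2\le\ln(2\pi z^2)$. This includes all $\ep_r\le0.1$ with $10^{-30}\le\delta\le0.3$.

Our estimator is not the sample mean, and it uses auxiliary random numbers unless the data are Bernoulli. We explain in the next section why the sample mean cannot attain (\ref{new}).

\section{Optimality of the Formula}

Let $N$ be the least $n$ for which some estimator based on $X_1,\dots,X_n$, randomized or not, satisfies (\ref{goal}) throughout the model (\ref{model}).

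\begin{theorem}\label{T2}
There is an absolute constant $K$ such that, under (\ref{range}),
\[
N\ \ge\ n_*-Ka^{-2/3}\Big(\frac1{\ep_a}+\frac{z^2}p\Big).
\]
The bound holds even if (\ref{goal}) is required only for i.i.d.\ Bernoulli samples.
\end{theorem}

When $p$ is bounded away from $\frac12$, the two theorems determine $N$ with relative error $O(\ep_r/z^2+\ep_r^2)$. Near $p=\frac12$ they are less precise, but the relative error is always $O(\ep_r^{1/3})$, because (\ref{range}) implies $a\ge\ep_r$.

To describe the saving $n_0-N$, write $x_\pm=\max(\pm x,0)$ and $V(x)=ax_-+bx_+$. Let $\lambda$ be the lowest eigenvalue of $-d^2/dx^2+V$ on the line. Matching the decaying solutions at $0$ shows that $\lambda$ is the smallest positive root of
\[
a^{1/3}\Ai'(-\lambda a^{-2/3})\Ai(-\lambda b^{-2/3})+b^{1/3}\Ai(-\lambda a^{-2/3})\Ai'(-\lambda b^{-2/3})=0,
\]
where $\Ai$ is the Airy function. As $p\to0$, $\lambda\to1.0187\ldots$.

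\begin{theorem}\label{T3}
Under (\ref{range}), with an absolute implied constant,
\begin{equation}\label{airy}
N=n_0\Big[1-\lambda\Big(\frac{2\ep_r}z\Big)^{2/3}+O(a^{-2/3}\ep_r)\Big].
\end{equation}
For fixed $p$, uniformly in $\delta$,
\begin{equation}\label{saving}
n_0-N=\frac{1-p}{\ep_a\ep_r}\,\ln(4t_*)\,\big[1+O(\ep_r^{1/3})\big].
\end{equation}
Here $\ln(4t_*)=\lambda(2\ka)^{2/3}+O(\ka)$ as $\ka\to0$, and $\ln(4t_*)=a\ka+\ln4+o(1)$ as $\ka\to\infty$.
\end{theorem}

The saving therefore changes form when $\ln(1/\delta)$ has order $1/\ep_r$, and (\ref{root}) describes the whole transition. For fixed $p$ and all small $\ep_r$, the bound in (\ref{new}) is below $n_0$ for every admissible $\delta$.

Formula (\ref{old}) can also be reduced by using sharper tail bounds, such as those of Bentkus \cite{Bentkus}, or by exact computation in the Bernoulli case \cite{ChenExact}. These methods keep the sample mean. Fix $p$ and $\delta$, and let $\ep_r\to0$. If the sample mean satisfies (\ref{goal}), the Berry--Esseen theorem at $\mu=p$ gives $2\Pb(z\sqrt{n/n_0})\le\delta+O(n^{-1/2})$. As $n\ge N\sim n_0$, this forces $n\ge n_0-O(\ep_r^{-1})$. Theorem \ref{T1} goes below $n_0$ by an amount of order $\ep_r^{-4/3}$.

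The recent intervals of Ming et al.\ \cite{Ming}, and of Martinez-Taboada and Ramdas \cite{MR} under (\ref{model}), attain the normal width to first order on i.i.d.\ data. At the worst case this width corresponds to $n_0$; unlike our procedure, they also adapt to the variance. The Push algorithm of Asparouhov and Lorden, extended in \cite{Push}, computes optimal intervals of constant width numerically.

Eigenvalue problems entered second order minimax theory through the work of Levit \cite{Levit} and Bickel \cite{Bickel}. An Airy correction for squared error in randomized experiments appears in \cite{SDT}. Grids of hypotheses spaced by twice the tolerance were used for a bounded normal mean by Zeytinoglu and Mintz \cite{ZM}. Airy limits of Rogers--Ramanujan type functions are also known \cite{Prellberg,Li}; Section 6 proves the form needed here.

\section{Construction of the Estimator}

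We first apply randomized rounding, as in \cite{ChenLink}. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the data, and put $S=\#\{k\le n:U_k\le X_k\}$. Given all earlier $X_j$ and $U_j$, the event $U_k\le X_k$ has probability $\mu$. Hence $S$ is binomial with parameters $n,\mu$. We write $\Pr_\mu$ for this law.

Next we split $\delta$ between the two tails in a way that depends on $\mu$. This is the tail function device of Puza and O'Neill \cite{PO}; the gain comes from the particular split. Let $w(\mu)=\max(\ep_a,\ep_r\mu)$. For integers $k$ define
\begin{align*}
\mu_k&=p+2k\ep_a,& \pi_k&=1-F(t_*e^{-2a\ka|k|},e^{-a\ka})&&(k\le0),\\
\mu_k&=p\Big(\frac{1+\ep_r}{1-\ep_r}\Big)^k,& \pi_k&=F(t_*e^{-2b\ka k},e^{-b\ka})&&(k\ge0),
\end{align*}
and put $v_k=\frac12\ln\frac{\pi_k}{1-\pi_k}$. Let $\psi(v)$ be the unique solution of
\begin{equation}\label{psi}
\Pb\Big(z+\frac{\psi(v)-v}z\Big)+\Pb\Big(z+\frac{\psi(v)+v}z\Big)=\delta,
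\end{equation}
and set
\[
A_k=z+\frac{\psi(v_k)-v_k}z,\qquad B_k=z+\frac{\psi(v_k)+v_k}z.
\]
Extend $\mu_x,A_x,B_x$ to real $x$ by linear interpolation. Then
\begin{equation}\label{chain}
\mu_x+w(\mu_x)=\mu_{x+1}-w(\mu_{x+1}),
\end{equation}
since this holds at the integers and both sides are affine between them.

On observing $S=i$, compute
\begin{align*}
\underline\mu&=\min\{\mu_x\in[0,1]:\ \Pr\nolimits_{\mu_x}\{S\ge i\}\ge\Pb(A_x)\},\\
\overline\mu&=\max\{\mu_x\in[0,1]:\ \Pr\nolimits_{\mu_x}\{S\le i\}\ge\Pb(B_x)\}.
\end{align*}
The two sets are compact and contain $1$ and $0$, respectively. The estimator is
\[
\est=\tfrac12\big[\,\underline\mu+w(\underline\mu)+\overline\mu-w(\overline\mu)\,\big].
\]

\section{Proof of Theorem \ref{T1}}

From now on $\ep=\ep_r$, $V_k=V(k)$ and $\ell(v)=\ln\cosh v$. Note that $a+b=2$, $\ep\le a<1<b$, and $n_0=z^2/(bp\ep^2)$.

The first lemma is the theorem of Zubkov and Serov \cite{ZS}, which builds on work of Alfers and Dinges. The end cases $j=0,n$ follow from $\Pb(t)\le e^{-t^2/2}$ for $t\ge0$.

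\begin{lemma}\label{L1}
Let $0<\mu<1$ and $r_\mu(y)=\operatorname{sgn}(y-\mu)\sqrt{2nH(y,\mu)}$. For $j=0,\dots,n$,
\[
\Pr\nolimits_\mu\{S<j\}\le\Phi(r_\mu(j/n))\le\Pr\nolimits_\mu\{S\le j\}.
\]
\end{lemma}

\begin{lemma}\label{L2}
Let $s(y)=\sqrt{p(1-p)}\,(y/p)^{a/2}$, an increasing concave function of $y\ge0$. For $\mu\in[0,1]$,
\begin{align*}
\Pr\nolimits_\mu\{S\ge n(\mu+d)+1\}&\le\Pb\big(\sqrt n\,d/s(\mu+d/3)\big)&&(d>0),\\
\Pr\nolimits_\mu\{S\le n(\mu-d)-1\}&\le\Pb\big(\sqrt n\,d/s(\mu-d/3)\big)&&(0<d\le\mu).
\end{align*}
\end{lemma}

\begin{proof}
We may assume that the event has positive probability, so $0<\mu<1$. With $\sigma^2(y)=y(1-y)$, Taylor's formula gives
\begin{equation}\label{taylor}
2H(y,\mu)=(y-\mu)^2\int_0^1\frac{2(1-u)\,du}{\sigma^2(\mu+u(y-\mu))}.
\end{equation}
By Jensen's inequality this is at least $(y-\mu)^2/\sigma^2(\mu+(y-\mu)/3)$, which is Massart's bound \cite{Massart}. Also $\sigma\le s$, because $\ln\sigma^2(y)$ is concave in $\ln y$ with slope $a$ at $y=p$. Now apply Lemma \ref{L1} with $j=\lceil n(\mu+d)\rceil$ or $j=\lfloor n(\mu-d)\rfloor$.
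\end{proof}

Let $J$ be the symmetric operator on square summable sequences indexed by $\mathbb Z$ whose nonzero entries are
\[
J_{k,k+1}=J_{k+1,k}=e^{-\ka(V_k+V_{k+1})/2}.
\]
Define $E$ by $\|J\|=2e^{-E}$, and put $P_k=\ka V_k-E$. The largest entry of $J$ is $e^{-a\ka/2}$, so
\begin{equation}\label{Ebound}
a\ka/2\le E\le a\ka/2+\ln2.
\end{equation}

\begin{lemma}\label{L3}
There is a positive square summable sequence $f$ with
\begin{equation}\label{eig}
f_{k-1}+f_{k+1}=2e^{P_k}f_k.
\end{equation}
If $k\ge0$ and $P_k>0$, then $f$ decreases on $[k-1,\infty)$; the mirror statement holds for $k\le0$. Moreover $4t_*=e^{2E}$ and $v_k=\frac12\ln(f_{k+1}/f_{k-1})$.
\end{lemma}

\begin{proof}
The operator $J$ is compact and irreducible, with nonnegative entries. It therefore has a positive eigenvector $g$ with eigenvalue $\|J\|$. Take $f_k=e^{-\ka V_k/2}g_k$. If $k\ge0$ and $P_k>0$, then $f$ is convex on $[k-1,\infty)$ and tends to zero, so it decreases there.

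Put $t=e^{2E}/4$ and $c_k=f_{k+1}/(f_{k-1}+f_{k+1})$. By (\ref{eig}), $c_k\to0$ as $k\to\infty$, and
\[
c_k=\frac{t\,e^{-\ka(V_k+V_{k+1})}}{1-c_{k+1}}.
\]
For $k\ge0$, the truncations of $F(te^{-2b\ka k},e^{-b\ka})$ increase with their depth and are at most $c_k$. Their limits $c'_k$ obey the same recursion, whence
\[
c_k-c_k'=\frac{c_k}{1-c'_{k+1}}(c_{k+1}-c'_{k+1}).
\]
The multipliers tend to zero, so $c_k=c'_k$. In the same way $1-c_k=F(te^{-2a\ka|k|},e^{-a\ka})$ for $k\le0$. At $k=0$ this shows that $t$ solves (\ref{root}). Both fractions in (\ref{root}) converge and are strictly increasing on $(0,t]$. Hence $t=t_*$ and $c_k=\pi_k$.
\end{proof}

Set $\gamma_k=\ln f_k-\frac12\ln(f_{k-1}f_{k+1})$. Lemma \ref{L3} gives the identities
\begin{equation}\label{ident}
\ell(v_k)=P_k+\gamma_k,\qquad v_k-v_{k+1}=\gamma_k+\gamma_{k+1}.
\end{equation}

\begin{lemma}\label{L4}
For every $k$, we have $\gamma_k\ge0$ and $\gamma_k\tanh|v_k|\le b\ka/2$.
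\end{lemma}

\begin{proof}
The ratios $R_k=f_{k-1}/f_k$ satisfy $R_k=2e^{P_k}-1/R_{k+1}$, and $R_{k+1}>1$ for large $k$. Thus $\gamma_k=\frac12\ln(R_{k+1}/R_k)\to b\ka/2$ as $k\to\infty$. For $k\ge0$ we have $P_{k+1}>P_k$, so $R_{k+2}\ge R_{k+1}$ implies $R_{k+1}\ge R_k$. Downward induction gives $\gamma_k\ge0$ for $k\ge0$. By reflection, $\gamma_k\ge0$ for $k\le0$, and $\gamma_k\to a\ka/2$ as $k\to-\infty$.

Write $\tau_k=\tanh|v_k|$, and suppose that $\eta=2\gamma_k\tau_k-b\ka>0$ for some $k$ with $v_k<0$. By (\ref{ident}) and the convexity of $\ell$,
\[
\gamma_{k+1}-\gamma_k\ge\tau_k(\gamma_k+\gamma_{k+1})-b\ka=\tau_k(\gamma_{k+1}-\gamma_k)+\eta.
\]
Hence $\gamma_{k+1}\ge\gamma_k+\eta$, and also $v_{k+1}\le v_k$. Repeating this step makes $\gamma$ unbounded, a contradiction. If $v_k>0$, apply the same argument to the left.
\end{proof}

\begin{lemma}\label{L5}
The function $\psi$ is even, $|\psi'|<1$, and $\psi(v)\ge\ell(v)\ge|v|-\ln2$. Moreover,
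\[
z^2+\psi(v_k)-\gamma_k\le z^2e^{P_k/z^2}+b\ep/4.
\]
\end{lemma}

\begin{proof}
By (\ref{psi}), $\psi$ is even, $\psi(0)=0$ and $z^2+\psi>0$. Differentiation gives $\psi'=\tanh(v(1+\psi/z^2))$. For $v\ge0$ it follows that $\psi\ge0$ and, by the concavity of $\tanh$,
\[
\tanh v\le\psi'\le\tanh v+\frac{v\psi}{z^2\cosh^2v}\le(1+\psi)\tanh v.
\]
Integrating, $\ell\le\psi\le\cosh v-1$. Regard $\psi-\ell$ as a function of $\ell$. Then
\[
z^2\frac{d(\psi-\ell)}{d\ell}\le\frac{v(\cosh v-1)}{\sinh v\cosh v}
=\frac{v\tanh v}{1+\cosh v}\le\min\Big(\ell,\frac{\tanh v}2\Big).
\]
The last step uses $v\le\sinh v$ and $1-e^{-\ell}\le\ell$ for the first bound, and $1+\cosh v\ge2v$ for the second. Integrate the first bound over $[0,(P_k)_+]$ and the second over $[(P_k)_+,\ell(v_k)]$. The latter interval has length at most $\gamma_k$, so Lemma \ref{L4} yields
\[
\psi(v_k)-\ell(v_k)\le\frac{(P_k)_+^2}{2z^2}+\frac{b\ep}4.
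\]
The claim follows from (\ref{ident}) and $1+y+y_+^2/2\le e^y$.
\end{proof}

Put $\zeta_0=ze^{-E/z^2}$ and $\zeta_1=\zeta_0+b\ep/(4z)$, so that $n_*=\zeta_0^2/(bp\ep^2)$. To each real $x$ we attach the quantities
\begin{gather*}
\xi_\pm=\frac{x_\pm+(x+1)_\pm}2,\qquad \overline V=a\xi_-+b\xi_+,\qquad
D=\frac{A_x+B_{x+1}}2,\qquad \rho=\frac{B_{x+1}-A_x}{2D},\\
c=\frac{\mu_x+\mu_{x+1}}2,\qquad h=\frac{\mu_{x+1}-\mu_x}2,\qquad W=\frac h{\ep_a}.
\end{gather*}
We have $\mu_x/p=w(\mu_x)/\ep_a-2\ep x_-$ and, by convexity of the exponential, $w(\mu_x)/\ep_a\ge e^{2\ep x_+}$. Together with (\ref{chain}), these give
\begin{equation}\label{geom}
c/p=W-2\ep\xi_-,\qquad W\ge e^{2\ep\xi_+}.
\end{equation}

\begin{lemma}\label{L6}
The function $A_x$ is nondecreasing, $B_x$ is nonincreasing, and $\Pb(A_x)+\Pb(B_x)\le\delta$. Furthermore,
\[
D\le\zeta_1e^{\ep\overline V+b^2\ep^2/4},\qquad
\rho\le\begin{cases}z^{-2}+5\ep/8&\text{if }x\ge-1,\\ z^{-2}+\ep(\xi_-+\frac12)&\text{if }x<-1.\end{cases}
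\]
\end{lemma}

\begin{proof}
Monotonicity holds because $v_k$ is nonincreasing and $|\psi'|<1$. By Lemma \ref{L5}, both $A_x$ and $B_x$ are at least $z-(\ln2)/z>0$. The bound by $\delta$ then follows from (\ref{psi}) and the convexity of $\Pb$ on $[0,\infty)$.

Lemma \ref{L5} and (\ref{ident}) give $A_k+B_{k+1}\le\zeta_1(e^{\ep V_k}+e^{\ep V_{k+1}})$. For $x=k+u$ with $0\le u<1$, we obtain
\[
D\le\zeta_1\,\mathbb E\,e^{\ep V(k+I+I')},
\]
where $I,I'$ are independent Bernoulli variables with means $u$ and $\frac12$. The function $V$ is $b$-Lipschitz, and $\mathbb EV(k+I+I')=\overline V$. Hoeffding's lemma \cite{Hoeffding} states that $\mathbb Ee^{Y-\mathbb EY}\le e^{d^2/8}$ if $Y$ lies in an interval of length $d$. Two applications prove the bound on $D$.

Since $\rho=1-A_x/D$ and $\zeta_0\le z$, it follows that
\[
\rho\le\frac{\ln2+b\ep/4}{z^2}+\ep\overline V+\frac{b^2\ep^2}4\le z^{-2}+\ep\Big(\overline V+\frac{b^2}8\Big).
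\]
This settles $x<-1$. At $x=-1$ the last bracket is $a/2+b^2/8=(4+a^2)/8\le5/8$. As $\rho$ is nonincreasing in $x$, the case $x\ge-1$ follows.
\end{proof}

\begin{lemma}\label{L7}
If (\ref{new}) holds and $\mu_x\ge0$, then $h\sqrt{n-2/\ep_a}\ge D\,s(c+\rho_+h/2)$.
\end{lemma}

\begin{proof}
By (\ref{geom}), $(c+\rho_+h/2)/p=W(1-\eta)$, where $\eta=2\ep\xi_-/W-\ep\rho_+/2<1$. With $\zeta^2=(n-2/\ep_a)bp\ep^2$, the assertion reads
\begin{equation}\label{need}
\zeta\,W^{b/2}(1-\eta)^{-a/2}\ge D.
\end{equation}
We first show that
\begin{equation}\label{eta}
-\ln(1-\eta)\ge2\ep\xi_--\frac{\ep}{2z^2}-\frac{13\ep^2}{16}.
\end{equation}

Suppose $x\ge-1$. Then $\xi_-(1-1/W)\le\ep/4$. Indeed, $\xi_-=0$ for $x\ge0$, while for $x=u-1$ with $0\le u\le1$ we have $\xi_-=(1-u)/2$ and $W-1\le2\ep u$. Now (\ref{eta}) follows from $-\ln(1-\eta)\ge\eta$ and Lemma \ref{L6}.

Suppose $x<-1$. Then $W=1$ and $\xi_->\frac12$. As $\rho<1$, we have $\eta\ge\ep\xi_-$, so
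\[
-\ln(1-\eta)\ge\eta+\frac{\eta^2}2\ge2\ep\xi_--\frac\ep{2z^2}-\frac{\ep^2}2\Big(\xi_-+\frac12-\xi_-^2\Big).
\]
The last bracket is at most $\frac34$, which again gives (\ref{eta}).

By (\ref{geom}), (\ref{eta}) and Lemma \ref{L6}, inequality (\ref{need}) holds if $\zeta^2\ge\zeta_1^2e^Q$, where
\[
Q=\frac{a\ep}{2z^2}+\Big(\frac{13a}{16}+\frac{b^2}2\Big)\ep^2.
\]
Since $Q\le a/2+b^2/8\le5/8$, we have $e^Q\le1+1.4Q\le2$. Also $z^2Q\le\frac12b\ep+\frac{21}{16}bz^2\ep^2$ and $\zeta_1^2-\zeta_0^2\le\frac9{16}b\ep$. Therefore
\[
\zeta_1^2e^Q\le\zeta_0^2+1.4z^2Q+\tfrac98b\ep\le\zeta_0^2+2b\ep+2bz^2\ep^2\le\zeta^2,
\]
where the last inequality is (\ref{new}).
\end{proof}

\begin{lemma}\label{L8}
Assume (\ref{new}), and let $\mu=\mu_x\ge0$ and $\nu=\mu_{x+1}\le1$. For every integer $i$, either $\Pr_\mu\{S\ge i\}<\Pb(A_x)$ or $\Pr_\nu\{S\le i\}<\Pb(B_{x+1})$.
\end{lemma}

\begin{proof}
Let $\theta=1-1/(n\ep_a)\in[\frac34,1)$. By continuity there are $d_1,d_2>0$ with $d_1+d_2=2\theta h$ and
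\[
\frac{d_1}{A_xs_1}=\frac{d_2}{B_{x+1}s_2}=:R,\qquad s_1=s(\mu+d_1/3),\quad s_2=s(\nu-d_2/3).
\]
As $s_1\le s_2$, we have $d_1\le\theta h(1-\rho)$ and $d_2\ge\theta h(1+\rho)$. Hence
\[
\frac{1-\rho}2\Big(\mu+\frac{d_1}3\Big)+\frac{1+\rho}2\Big(\nu-\frac{d_2}3\Big)
\le c+\rho h\Big(1-\frac{2\theta}3\Big)\le c+\frac{\rho_+h}2.
\]
The concavity of $s$ gives $2\theta h=R(A_xs_1+B_{x+1}s_2)\le2RD\,s(c+\rho_+h/2)$. Since $n\theta^2>n-2/\ep_a$, Lemma \ref{L7} implies $R\sqrt n>1$.

Finally, $n(\nu-d_2)-n(\mu+d_1)=2h/\ep_a\ge2$. Thus $i\ge n(\mu+d_1)+1$ or $i\le n(\nu-d_2)-1$, and Lemma \ref{L2} applies.
\end{proof}

We now deduce Theorem \ref{T1}. Let $S=i$, and write $\underline\mu=\mu_x$. If $\overline\mu\ge\mu_{x+1}$, then the monotonicity of $B$ and of binomial tails gives $\Pr_{\mu_{x+1}}\{S\le i\}\ge\Pb(B_{x+1})$. Together with the definition of $\underline\mu$, this contradicts Lemma \ref{L8}. So $\overline\mu<\mu_{x+1}$. The maps $y\mapsto y\pm w(y)$ are strictly increasing, and (\ref{chain}) yields
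\[
\overline\mu-w(\overline\mu)<\est<\underline\mu+w(\underline\mu).
\]
Consequently $|\est-\mu|<w(\mu)$ whenever $\underline\mu\le\mu\le\overline\mu$.

Let the true mean be $\mu=\mu_y$. The event $\mu<\underline\mu$ requires the observed $i$ to satisfy $\Pr_\mu\{S\ge i\}<\Pb(A_y)$, so its probability is less than $\Pb(A_y)$. Likewise $\Pr\{\mu>\overline\mu\}<\Pb(B_y)$. By Lemma \ref{L6}, the total error probability is less than $\delta$. \qed

\section{Proof of Theorem \ref{T2}}

In this section all constants are absolute, and $K$ may change from line to line. Let $\omega_k$ be the probability weights on $\mathbb Z$ proportional to $f_kf_{k+1}$, and put $L=1+\lceil(a\ka)^{-1/3}\rceil$.

\begin{lemma}\label{L9}
We have $E\le Ka\ka L$ and $\sum_k\omega_k(1+|k|)^2\le KL^2$.
\end{lemma}

\begin{proof}
Restricting $J$ to $\{-L+1,\dots,0\}$ shows that $e^{-E}\ge e^{-a\ka L}\cos\frac\pi{L+1}$. Since $L\ge2$ and $L^{-2}\le a\ka L$, the first bound follows.

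For a suitable $K'$ and all $|k|\ge K'L$, we then have $v_k^2/2\ge\ell(v_k)\ge P_k\ge L^{-2}$. By Lemma \ref{L3}, $v_k$ has the sign of $-k$ there. As $\omega_k/\omega_{k-1}=e^{2v_k}$, each further step outward multiplies the weight by at most $e^{-2/L}$. Thus $\sum_{|k|\ge K'L+m}\omega_k\le Ke^{-2m/L}$ for $m\ge0$, which gives the second bound.
\end{proof}

Since $n_*\le z^2/(p\ep^2)$, the theorem is trivial when $\ep$ exceeds a fixed constant. We therefore take $\ep$ small, and we may assume $N<n_0$. Put $n=\max(N,\lceil n_0/2\rceil)$, and let $\est$ satisfy (\ref{goal}) for $n$ i.i.d.\ Bernoulli samples. In this section $\zeta^2=nbp\ep^2$, so that $z^2/2\le\zeta^2\le z^2$ and $1/(n\ep_a)\le4\ep/z^2$.

Let $M=\lfloor1/(20\ep)\rfloor$. For $|k|\le M$ we have $0.9p\le\mu_k\le1.2p$. Choose finite $A'_k,B'_k$ with $\Pb(A_k')+\Pb(B_k')=\delta$ and
\[
\Pr\nolimits_{\mu_k}\{\est\ge\mu_k+w(\mu_k)\}\le\Pb(A'_k),\qquad
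\Pr\nolimits_{\mu_k}\{\est\le\mu_k-w(\mu_k)\}\le\Pb(B'_k).
\]
Put $u_k=z(B'_k-A'_k)/2$. By (\ref{psi}) and Lemma \ref{L5},
\begin{equation}\label{AB}
zA'_k\ge z^2+\ell(u_k)-u_k,\qquad zB'_k\ge z^2+\ell(u_k)+u_k.
\end{equation}
In particular, $A'_k,B'_k\ge z-(\ln2)/z>0$.

\begin{lemma}\label{L10}
For $-M\le k<M$ and $j=1+|k|$,
\[
z(A'_k+B'_{k+1})\le2z\zeta+\ka(V_k+V_{k+1})+K(\ep+z^2\ep^2j^2).
\]
\end{lemma}

\begin{proof}
Let $\mu=\mu_k$ and $\nu=\mu_{k+1}$, and take $c,W,\xi_\pm,\overline V$ at $x=k$. Consider the test of $\mu$ against $\nu$ that rejects when $\est\ge\mu+w(\mu)$. By (\ref{chain}), its error probabilities are at most $\Pb(A'_k)$ and $\Pb(B'_{k+1})$. The Neyman--Pearson lemma supplies $i\in\{0,\dots,n\}$ with
\[
\Pr\nolimits_\mu\{S>i\}\le\Pb(A'_k),\qquad \Pr\nolimits_\nu\{S<i\}\le\Pb(B'_{k+1}).
\]
Here $i\ne0,n$, because $n\mu$ is large, $\nu\le0.6$ and $\delta<\frac13$. Lemma \ref{L1} gives $A'_k\le r_\mu(\frac{i+1}n)$ and $B'_{k+1}\le-r_\nu(\frac{i-1}n)$.

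Write $\frac{i+1}n=\mu+\ep_ae_1$ and $\frac{i-1}n=\nu-\ep_ae_2$. Then $e_1,e_2>0$ and
\begin{equation}\label{esum}
e_1+e_2=2W+\frac2{n\ep_a}=2+4\ep\xi_++O(\ep/z^2+\ep^2j^2).
\end{equation}
Both points lie in $[0.8p,1.3p]$, where $\sigma^2(p)/\sigma^2(y)=1-a(y/p-1)+O((y/p-1)^2)$. By (\ref{taylor}),
\begin{align*}
A'_k&\le\zeta e_1\big[1-\tfrac a2(c/p-1-\ep W+\ep e_1/3)+O(\ep^2j^2)\big],\\
B'_{k+1}&\le\zeta e_2\big[1-\tfrac a2(c/p-1+\ep W-\ep e_2/3)+O(\ep^2j^2)\big].
\end{align*}
The left sides are at least $z-(\ln2)/z$, and $\zeta\le z$. Hence $e_1,e_2\ge1-O(z^{-2}+\ep j)$. With (\ref{esum}), this shows that $|e_1-e_2|=O(z^{-2}+\ep j)$. By (\ref{geom}), $c/p-1=2\ep(\xi_+-\xi_-)+O(\ep^2j^2)$. Adding the two bounds therefore gives
\[
A'_k+B'_{k+1}\le\zeta\big[2+4\ep\xi_+-2a\ep(\xi_+-\xi_-)+O(\ep/z^2+\ep^2j^2)\big].
\]
The terms in $\xi_\pm$ sum to $2\ep\overline V=\ep(V_k+V_{k+1})$. Multiply by $z$ and use $\zeta\le z$.
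\end{proof}

By (\ref{AB}) and Lemma \ref{L10}, for $-M\le k<M$,
\begin{multline}\label{link}
\ell(u_k)-u_k+\ell(u_{k+1})+u_{k+1}\\
\le2z(\zeta-z)+\ka(V_k+V_{k+1})+K\big(\ep+z^2\ep^2(1+|k|)^2\big).
\end{multline}
Now set $u_k=0$ for all $|k|\ge M$, replacing the two end values. For each new or altered inequality, the left side is at most $O(z^2)$, again by (\ref{AB}) and Lemma \ref{L10}, while $\ep(1+|k|)\ge1/40$. After enlarging $K$, (\ref{link}) holds for every integer $k$.

Average (\ref{link}) with the weights $\omega_k$. On the left, $u_k$ contributes
\[
(\omega_k+\omega_{k-1})\ell(u_k)-(\omega_k-\omega_{k-1})u_k.
\]
This convex function is smallest when $e^{2u_k}=\omega_k/\omega_{k-1}$, that is, at $u_k=v_k$. By (\ref{ident}), the averaged left side is thus at least $\sum_k\omega_k(P_k+P_{k+1})$. All sums converge absolutely, since $v_k$ grows linearly and $\omega_k$ decays at least geometrically. The terms containing $V$ cancel, and Lemma \ref{L9} leaves
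\[
-2E\le2z(\zeta-z)+K(\ep+z^2\ep^2L^2).
\]
Since $2z(\zeta-z)\le\zeta^2-z^2$, we obtain
\begin{equation}\label{low}
\zeta^2\ge z^2-2E-K(\ep+z^2\ep^2L^2).
\end{equation}

We have $E/z^2\le K\ep L$, and $\ep L=O(\ep^{1/3})$ because $a\ka\ge\ep^2$. For small $\ep$, (\ref{low}) gives $n\ge\frac34n_0>\lceil n_0/2\rceil$. Hence $n=N$. Finally,
\[
\zeta_0^2\le z^2-2E+2E^2/z^2\le z^2-2E+Kz^2\ep^2L^2,\qquad z^2\ep^2L^2\le Ka^{-2/3}\ep(1+\ka).
\]
Thus $\zeta^2\ge\zeta_0^2-Ka^{-2/3}\ep(1+\ka)$. Division by $bp\ep^2$ proves the theorem. \qed

\section{Proof of Theorem \ref{T3}}

By scaling, the lowest eigenvalue of $-d^2/dx^2+2\ka V$ is $\Lambda=\lambda(2\ka)^{2/3}$. Since $V(x)\le2|x|$, the number $\lambda$ is bounded by an absolute constant.

\begin{lemma}\label{L11}
We have $|2E-\Lambda|\le K\ka$ for an absolute constant $K$.
\end{lemma}

\begin{proof}
By (\ref{Ebound}), it is enough to treat small $\ka$. Let $\phi$ be a normalized eigenfunction for $\Lambda$, and set $g_k=(\int_{k-1/2}^{k+1/2}\phi^2)^{1/2}$. Then $\sum g_k^2=1$ and
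\[
\sum(g_{k+1}-g_k)^2\le\int(\phi(x+1)-\phi(x))^2dx\le\int\phi'^2.
\]
Also $(V_{k-1}+2V_k+V_{k+1})/4\le V(x)+2$ for $|x-k|\le\frac12$. Using $g$ as a test vector for $J$, we get
\[
e^{-E}\ge\sum g_kg_{k+1}-\frac\ka4\sum(g_k^2+g_{k+1}^2)(V_k+V_{k+1})\ge1-\frac\Lambda2-2\ka.
\]
Hence $2E\le\Lambda+O(\ka)$.

For the converse, normalize $f$ by $\sum f_k^2=1$. Multiply (\ref{eig}) by $f_k$, sum, and use $e^{P_k}\ge1+P_k$. This gives
\[
\sum(f_{k+1}-f_k)^2+2\ka\sum V_kf_k^2\le2E.
\]
Let $G$ be the linear interpolation of $f$. Then
\[
\int G'^2=\sum(f_{k+1}-f_k)^2,\qquad \int G^2=1-\frac16\int G'^2\ge1-\frac E3.
\]
Since $G^2$ lies below the linear interpolation of $f_k^2$, we also have $\int VG^2\le\sum V_kf_k^2+\frac13$. The variational principle for $\Lambda$ yields $\Lambda(1-E/3)\le2E+2\ka/3$. As $\Lambda E=O(\ka^{4/3})$, the lemma follows.
\end{proof}

Lemma \ref{L11} gives $2E/z^2=\lambda(2\ep/z)^{2/3}+O(\ep)$, and Theorems \ref{T1} and \ref{T2} give
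\begin{equation}\label{gap}
N=n_0e^{-2E/z^2}+O\big(a^{-2/3}\ep(1+\ka)\,n_0/z^2\big).
\end{equation}
Expanding the exponential proves (\ref{airy}).

Now fix $p$. By (\ref{Ebound}) and Lemma \ref{L11}, $E\ge c_p(\ka^{2/3}+\ka)$ for some $c_p>0$. Since $\ka\ge\ep$, we have $\ep(1+\ka)=O(\ep^{1/3}E)$. Moreover $E/z^2=O(\ep^{2/3})$ and $2E=\ln(4t_*)$. Hence (\ref{gap}) implies (\ref{saving}).

The expansion as $\ka\to0$ is Lemma \ref{L11}. As $\ka\to\infty$, the two entries of $e^{a\ka/2}J$ joining $-1$ and $0$ equal $1$, and all other entries tend to zero uniformly. Since $J$ is tridiagonal, $e^{a\ka/2}\|J\|\to1$. This is the relation $2E=a\ka+\ln4+o(1)$. \qed

\end{document}
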